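# Unit Roots in Attention-Based Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an attention-based VAR the lag coefficients change over time but their sum does not, so the model can have a unit root at every date. We ask what such a root implies. For the single-head, single-factor model with Gaussian errors, we find the exact stationarity region for every context length and all positional effects. With a unit root and no intercepts the model is never stationary, yet a constant drift of the right size can make it geometrically ergodic. With a root at minus one and a negative score kernel it is always stationary, and its first moment is infinite. Near a unit root, persistence can stay bounded or grow exponentially. In a two-head model with any number of factors, stationarity at a unit root is governed by the eigenvalues of the innovation covariance times the score kernel.

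*Keywords:* Attention mechanism, unit roots, stationarity, persistence, last-passage percolation.

*JEL Classification:* C22, C32, C45

## 1 Introduction

Antolín-Díaz and Rubio-Ramírez (2026), henceforth ADRR, show that an attention layer is a VAR with state-dependent coefficients. Because attention weights add up to one, the sum of these coefficients is constant. In a linear model, a sum equal to one means that shocks are permanent. The case matters for attention models as well: the shrinkage target $\mathbf W_x\mathbf W_\mu=\mathbf I$ that ADRR suggest, combined with their single-head normalization, is exactly a unit root. What does the process do there?

This paper answers the question for the single-head model with one factor, which includes the specification that ADRR estimate on U.S. inflation. Far from the origin, attention selects the largest or the smallest observation in the context window. Selecting among noisy observations creates a drift that the coefficients do not reveal. The attainable drifts form an interval, and those attainable with even lags alone form a smaller one.

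Our main result is the exact stationarity region. At a unit root, the model is stationary if and only if the score kernel is negative and zero lies inside the first interval but outside the second. The first requirement on zero lets attention pull the series back from either side. The second keeps the odd and even dates from separating into two diverging series. At a root of minus one, a negative kernel is necessary and sufficient, and homoskedastic Gaussian errors then produce a stationary law with no mean.

The distinction also matters for a coefficient sum $\varphi$ just below one. Frozen-coefficient impulse responses then die out over a horizon of order $1/(1-\varphi)$. The time the process actually needs to forget its initial condition can be bounded, or exponential in $1/(1-\varphi)$.

**Related literature.** ADRR give no stationarity conditions. General sufficient conditions for VARs with state-dependent coefficients require a joint spectral radius below one (Liebscher, 2005; Kheifets and Saikkonen, 2020), which fails at both roots studied here. The closest exact result is that of Chan et al. (1985) for first-order threshold autoregressions, where unit slopes are compatible with ergodicity if the intercepts point inward. Meitz and Saikkonen (2022) give sufficient conditions for higher-order models with a unit root at infinity, again through a restoring term in the conditional mean. Our conditions are necessary and sufficient at every lag order, and they cover models in which every noise-free path diverges. Cline and Pu (1999) showed by example that ergodicity can differ from stability of the noise-free dynamics.

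On the attention side, Gao et al. (2026) prove stationarity under a contraction condition for a VAR with fixed attention weights across variables. Blumer et al. (2026) study long-run token frequencies of Transformers with a finite vocabulary.

Two techniques are borrowed. The regeneration argument in Lemma 2 is standard in one-dimensional passage percolation (Foss et al., 2014; Ahlberg, 2015). The polynomial test functions in Section 4 and the Appendix follow the method used for reflected walks in a wedge (Aspandiiarov et al., 1996).

**Organization of the paper.** Section 2 states the stationarity region and collects the tools. Sections 3 and 4 treat the roots at one and minus one. Section 5 allows many factors, and Section 6 closes with the remaining cases.

## 2 Single-Factor Attention Models

### 2.1 Econometric environment

Take the single-head model of ADRR with embedding dimension $d=1$ and any number of observables. Define the factor $x_t=p_1+\mathbf W_x\boldsymbol y_t$, the root $\varphi=\mathbf W_x\mathbf W_\mu W_v$, and the score kernel $\beta=\mathbf W_q^\top\mathbf W_k/\sqrt{d_k}$. The root is the only possibly nonzero eigenvalue of the sum of the lag matrices. Since softmax is shift-invariant, the factor obeys

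$$
x_t=\varphi u_t+\varepsilon_t,\qquad u_t=\sum_{\ell=1}^L\alpha_{t,\ell}z_{t,\ell},\qquad z_{t,\ell}=x_{t-\ell}+r_\ell,\qquad \alpha_{t,\ell}\propto e^{\,b_\ell+\beta x_{t-1}z_{t,\ell}}. \tag{1}
$$

Here $\varepsilon_t=\mathbf W_x\boldsymbol\varepsilon_t$, and the lag-specific intercepts are $r_\ell=p_\ell-p_1+(p_1+\mathbf W_x\boldsymbol b_\mu)/\varphi$.

**Assumption 1.** *$L\ge2$, $\beta\ne0$, $\varphi\neq0$, and the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.*

We maintain this assumption through Section 4. The excluded values of $L$, $\beta$ and $\varphi$ make the factor a linear autoregression.

The window $X_t=(x_t,\dots,x_{t-L+1})$ is a Markov chain with natural filtration $\mathcal F_t$. We call the model *stationary* if this chain has an invariant probability. This is equivalent to stationarity of $\boldsymbol y_t$, which is a function of $X_{t-1}$ plus the current innovation.

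**Notation.** The largest entry, smallest entry and largest absolute entry of $X_t$ are $\overline x_t$, $\underline x_t$ and $\|X_t\|$. Let $\bar r=\max_\ell|r_\ell|$. Positive constants $C$ and $c$ may change from line to line and do not depend on the initial window. Equation (1) is unchanged when $x$, $r$ and $\varepsilon$ all change sign, so every statement has a *mirror image*.

### 2.2 The stationarity region

A *path* from $s$ to $t$ is a sequence of dates $s=t_0<\dots<t_k=t$ with steps of length at most $L$. Its weight is $\sum_{i=1}^k(r_{t_i-t_{i-1}}+\varepsilon_{t_i})$. Let $G^+_{s,t}$ and $G^-_{s,t}$ be the largest and smallest weights. Define $\tilde G^\pm_{s,t}$ in the same way using only steps of even length. The four *speeds*

$$
\lambda^\pm=\lim_{t\to\infty}\frac{G^\pm_{0,t}}{t},\qquad \tilde\lambda^\pm=\lim_{t\to\infty}\frac{\tilde G^\pm_{0,2t}}{2t}
$$

are constants by Lemma 2 below. They depend only on $(r_1,\dots,r_L,\sigma)$ and satisfy $\lambda^-<\tilde\lambda^-\le\tilde\lambda^+<\lambda^+$.

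**Proposition 1 (Stationarity region).** *The model is stationary if and only if one of the following holds:*

*(i) $|\varphi|<1$;*

*(ii) $\varphi=1$, $\beta<0$, and*

$$
0\in(\lambda^-,\lambda^+)\setminus[\tilde\lambda^-,\tilde\lambda^+]; \tag{2}
$$

*(iii) $\varphi=-1$ and $\beta<0$.*

*In cases (i) and (ii) it is geometrically ergodic and has all moments. In case (iii), $\mathbb E|x_t|=\infty$ under the stationary law.*

Neither the size of $\beta$ nor the score biases $b_\ell$ play any role. Without positional effects, condition (2) becomes a band for the drift.

**Corollary 1 (Stationarity requires a drift).** *Let $\varphi=1$, $\beta<0$ and $r_\ell\equiv r$. There are universal constants $\mu_L$, with $\mu_1=0$ and $\mu_{\lfloor L/2\rfloor}<\mu_L$, such that the model is stationary if and only if*

$$
\mu_{\lfloor L/2\rfloor}<|r|/\sigma<\mu_L .
$$

*Proof.* A path from $0$ to $t$ has between $t/L$ and $t$ steps. Hence $\lambda^+/\sigma$ is a function of $r/\sigma$ with slopes in $[1/L,1]$. Call its unique zero $-\mu_L$. By symmetry, $\lambda^-$ vanishes at $r/\sigma=\mu_L$. Even paths are ordinary paths for context length $\lfloor L/2\rfloor$, so (2) is the stated band. The band is nonempty because $\tilde\lambda^+<\lambda^+$. □

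**Example 1 (A stationary unit-root process with drift).** Add an intercept to the first example of ADRR, set its coefficient sum to one, and take $\beta<0$:

$$
y_t=r+\alpha_ty_{t-1}+(1-\alpha_t)y_{t-2}+\varepsilon_t,\qquad \alpha_t=\big(1+e^{-\beta y_{t-1}(y_{t-1}-y_{t-2})}\big)^{-1}.
$$

Here $2\lambda^+\ge\mathbb EG^+_{0,2}=r+\mathbb E(r+\varepsilon_1)^+\ge 3r/2+\sigma/\sqrt{2\pi}$, so $\mu_2>1/4$. The process is nonstationary at $r=0$ and geometrically ergodic for $0<|r|\le\sigma/4$. For these same values of $r$, every path diverges once the shocks are switched off.

### 2.3 Tools

**Markov chain criteria.** The $L$-step transition density is positive and jointly continuous. The chain is therefore Lebesgue-irreducible and aperiodic, and compact sets are small. Let $\mathcal C=[-2,2]^L$, and let $\tau_{\mathcal C}$ be the first date $t\ge1$ with $X_t\in\mathcal C$. We use three standard facts (Meyn and Tweedie, 2009, Chapters 10, 11, 14 and 15).

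**(M1)** If $\sup_{X_0\in\mathcal C}\mathbb E\tau_{\mathcal C}<\infty$, the model is stationary.

**(M2)** A stationary law $\pi$ is unique and ergodic. If $g\ge1$ is $\pi$-integrable, then $\mathbb E\sum_{t<\tau_{\mathcal C}}g(X_t)<\infty$ for Lebesgue-almost every $X_0$. In particular, stationarity fails if $\mathbb E\tau_{\mathcal C}=\infty$ on a nonempty open set of initial windows.

**(M3)** Let $\Phi$ be continuous and $\Delta=\Phi(X_T)-\Phi(X_0)$. Suppose that $\Delta\le Z:=C(1+\sum_{t=1}^T|\varepsilon_t|)$ always, and that for some $A$

$$
\mathbb E\max\{\Delta,-A\}\le-1\qquad\text{for all }X_0\in\mathcal S. \tag{3}
$$

A Taylor expansion gives $\mathbb Ee^{\gamma\Delta}\le1-\gamma/2$ on $\mathcal S$ for small $\gamma>0$. If $\Phi\ge c\|X\|$ and $\mathcal S$ has bounded complement, then $\pi$ exists, $\pi(e^{\gamma\Phi})\le C$, and the law of $X_t$ is within $Ce^{\gamma\Phi(X_0)-ct}$ of $\pi$ in total variation. These constants depend only on the drift and minorization constants (Hairer and Mattingly, 2011).

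**Attention as selection.** Define the gap $\eta_t\ge0$ by

$$
u_t=\max_\ell z_{t,\ell}-\eta_t\quad\text{if }\beta x_{t-1}\ge0,\qquad u_t=\min_\ell z_{t,\ell}+\eta_t\quad\text{if }\beta x_{t-1}<0 .
$$

**Lemma 1 (Selection error).** *There is a constant $\kappa$ such that:*

*(i) $|x_{t-1}|\eta_t\le\kappa$;*

*(ii) $\mathbb E\big[|x_{t-1}|\eta_t\mathbf 1\{|x_{t-1}|\ge R\}\mid\mathcal F_{t-L}\big]\le\kappa/R$ for $t\ge L$ and $R>0$;*

*(iii) for large $R$, if all entries of $X_{t-1}$ have magnitude at least $R$ and $x_{t-\ell}$ is the only one with the sign of $\beta x_{t-1}$, then $\eta_t\le\kappa e^{-|x_{t-\ell}|}$.*

*Proof.* Let $q=|\beta x_{t-1}|$, and let $g_j$ be the distance from $z_{t,j}$ to the selected extreme. Then $\alpha_{t,j}\le Ce^{-qg_j}$, so $\eta_t\le C\sum_jg_je^{-qg_j}$. This gives (i). It also gives (iii), where $q\ge2$ and $g_j\ge|x_{t-\ell}|$ for $j\neq\ell$.

If $|x_{t-1}|\ge R$, the same bound yields $q\eta_t\le C\sum_{i<j}e^{-|\beta|R|z_{t,i}-z_{t,j}|/2}$. Given $\mathcal F_{t-i-1}$, the difference $z_{t,i}-z_{t,j}$ is Gaussian with variance $\sigma^2$. Each term thus has conditional mean at most $C/R$, which proves (ii). □

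Selection turns the process into a path weight. Induction along a path shows that

$$
x_t\ge\max_\ell z_{t,\ell}+\varepsilon_t-\eta_t\ \text{ on }(s,n]\quad\Longrightarrow\quad x_n\ge x_s+G^+_{s,n}-\sum_{s<t\le n}\eta_t. \tag{4}
$$

Following the maximizing lags backward from $n$, and moving the start of the resulting path to $s$, shows that

$$
x_t\le\max_\ell z_{t,\ell}+\varepsilon_t\ \text{ on }(s,n]\quad\Longrightarrow\quad x_n\le\overline x_s+2\bar r+G^+_{s,n}. \tag{5}
$$

Both implications have mirror images. Both also hold for $\tilde G$, with even lags and dates of one parity.

**Lemma 2 (Path weights).** *The speeds exist almost surely. Parts (a) and (b) hold for every $L\ge1$, and hence also for even paths.*

*(a) For each $\delta>0$, $\mathbb P(|G^\pm_{0,t}-\lambda^\pm t|\ge\delta t+a)\le Ce^{-c(t+a)}$ for all $t,a\ge0$.*

*(b) If $\lambda^+\ge0$, there is $N$ such that $\mathbb P(G^+_{0,t}\ge t^{1/4}-N\text{ for all }t\le n)\ge c/\sqrt n$ for all $n\geq1$.*

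*(c) $\lambda^-<\tilde\lambda^-\le r_2/2\le\tilde\lambda^+<\lambda^+$. The two weak inequalities are equalities if $L\le3$ and are strict if $L\ge4$.*

*Proof.* Paths can be concatenated, and a step that jumps over $s$ can be split at $s$. Therefore

$$
0\le G^+_{0,t}-G^+_{0,s}-G^+_{s,t}\le(3\bar r-\varepsilon_s)^+,\qquad 0<s<t. \tag{6}
$$

Fekete's lemma gives a constant $\lambda^+$ with $|\mathbb EG^+_{0,t}-\lambda^+t|\le C$. Since $G^+_{0,t}$ is a $\sqrt t$-Lipschitz function of the shocks, Gaussian concentration gives (a) and almost sure convergence.

Part (b) follows from (a) if $\lambda^+>0$, so let $\lambda^+=0$. Set $T_0=0$, and let $T_1<T_2<\cdots$ be the dates with $\varepsilon_t>3\bar r$. By (6), $S_k=G^+_{0,T_k}$ is a random walk. Its increments are bounded in magnitude by $D_k=\sum_{T_{k-1}<t\le T_k}(\bar r+|\varepsilon_t|)$, which has all moments. They have mean zero by (a), and positive variance because $\varepsilon_{T_k}$ enters additively.

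Let $\tau$ be the first $k$ with $N+S_{k-1}-D_k<T_k^{1/4}$. The event in (b) contains $\{\tau>n\}$. A centered walk with finite positive variance satisfies $\mathbb P(\min_{k\le n}S_k\ge-N)\le CN/\sqrt n$ for all $N\ge1$ (see Pemantle and Peres, 1995, who also treat moving boundaries). Hence $\mathbb P(\tau>n)\le CN/\sqrt n$ and $\mathbb E\tau^{1/4}\le C\sqrt N$.

Next, $N+S_\tau\le T_\tau^{1/4}+2D_\tau$, and $\sup_k(T_k^{1/4}+2D_k-Ck^{1/4})^+$ is integrable for large $C$. Optional stopping therefore gives $\mathbb E[N+S_n;\tau>n]\ge N-C\sqrt N\ge N/2$ for large $N$. By Cauchy–Schwarz and Wald's identity,

$$
N^2/4\le\mathbb P(\tau>n)\,\mathbb E(N+S_{\tau\wedge n})^2\le\mathbb P(\tau>n)\,(N^2+CN\sqrt n),
$$

which proves (b).

For (c), take an optimal even path to date $t$. In each of its at least $t/L$ steps, insert the first skipped date whenever this raises the weight. Odd-dated shocks are independent of the path, so each step gains at least $\mathbb E(\varepsilon_1-3\bar r)^+>0$ on average. Thus $\lambda^+>\tilde\lambda^+$.

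The path with all steps of length two has speed $r_2/2$, and it is the only even path if $L\le3$. If $L\ge4$, merging disjoint pairs of its steps when profitable gains $\mathbb E(r_4-2r_2-\varepsilon_2)^+>0$ per pair. The remaining inequalities are mirror images. □

*Proof of Proposition 1.* If $|\varphi|<1$, then $\|X_L\|\le|\varphi|\,\|X_0\|+\sum_{t=1}^L(\bar r+|\varepsilon_t|)$, and (M3) applies with $\Phi=\|X\|$.

If $|\varphi|>1$, choose $\rho>1$ with $\rho^L<|\varphi|$, and let $N$ be large. Suppose $|x_s|>N\rho^s$ for $t-L\le s<t$. Lemma 1(i) gives $|x_t|\ge|\varphi|(N\rho^{t-L}-\bar r-\kappa)-|\varepsilon_t|$, which exceeds $N\rho^t$ if $|\varepsilon_t|\le cN\rho^t$. With positive probability this bound on the shocks holds for all $t$, so (M2) rules out stationarity.

The case $\varphi=1$ is Propositions 3 and 4, and the case $\varphi=-1$ is Propositions 6 and 7. □

## 3 The Root at One

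### 3.1 Trends created by attention

**Proposition 2 (Trends).** *Let $\varphi=1$. From every initial window, the following hold almost surely.*

*(i) If $\beta>0$ and $\lambda^-<0<\lambda^+$, then $x_t/t$ converges to $\lambda^+$ or to $\lambda^-$. Each limit has positive probability.*

*(ii) If $\beta<0$ and $\tilde\lambda^-<0<\tilde\lambda^+$, then $x_t/t$ converges to $\tilde\lambda^+$ along dates of one parity and to $\tilde\lambda^-$ along the other.*

*(iii) If $\lambda^->0$, then $x_t/t$ converges to $\lambda^+$ when $\beta>0$ and to $\lambda^-$ when $\beta<0$. The case $\lambda^+<0$ is the mirror image.*

*Proof.* (i) Choose $R$ with $\kappa/R\le\lambda^+/2$, and suppose $x_s\ge N$ with $N$ large. By (4), Lemma 2(a) and induction, with probability at least $1/2$ we have $x_t\ge R+\lambda^+(t-s)/4$ for all $t\geq s$. On this event $\eta_t\to0$, so (4) and (5) give $x_t/t\to\lambda^+$. The case $x_s\le-N$ is the mirror image. Since $\mathbb P(|x_s|\ge N\mid\mathcal F_{s-1})\ge c$, Lévy's zero–one law finishes the proof.

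(ii) Choose $R$ with $2\kappa/R<\min\{\tilde\lambda^+,-\tilde\lambda^-\}$. Suppose two consecutive values have opposite signs and magnitude at least $N$. Apply the even version of (4) to one parity and its mirror image to the other. For large $N$, with probability at least $1/2$ both subsequences keep their signs and diverge. The selected lag is then eventually even, and (5) identifies the limits.

It remains to reach such a pair. By (4) and its mirror image, the process cannot stay below $-R$ or above $R$ forever. So $\underline x_s\le R$ and $\overline x_s\ge-R$ hold together infinitely often. Consider such a date.

If $x_s\ge1$, then $u_{s+1}\le C$, so $x_{s+1}\le-N$ with probability at least $c$. In that case $u_{s+2}\ge x_s-C$, so $x_{s+2}\ge N$ with probability at least $c$. The case $x_s\le-1$ is the mirror image. If $|x_s|<1$, then $|x_{s+1}|\ge N$ with probability at least $c$, and the second step works for either sign. Lévy's law again applies.

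(iii) The mirror image of (5) gives $x_t\to\infty$, so $\eta_t\to0$. Apply (4) and (5) if $\beta>0$, and their mirror images if $\beta<0$. □

### 3.2 Mean reversion created by attention

**Proposition 3 (Ergodicity up to the unit root).** *Let $\beta<0$ and let (2) hold. Then the model is stationary for every $\varphi\in[1/2,1]$, with $\mathbb E_\pi e^{c|x_t|}\le C$. The law of $X_t$ is within $Ce^{C\|X_0\|-ct}$ of $\pi$ in total variation. The constants do not depend on $\varphi$.*

*Proof.* By symmetry, assume $\tilde\lambda^+<0$. Choose $K\ge1$ so large that

$$
\lambda_0:=\min\{-K\lambda^-,\ \lambda^+,\ \tilde\lambda^--K\tilde\lambda^+\}>0,
$$

and let $\Phi(X_t)=K\max\{\overline x_t,0\}+\max\{-\underline x_t,0\}$. One period raises $\Phi$ by at most $(K+1)(\bar r+|\varepsilon_t|)$. We verify (3) with $T=n+L+1$, choosing $n$, a threshold $R$, and $A$ in that order.

*Step 1: a moderate extreme lets the window collapse.* Let $\mathcal E$ be the event that $|\underline x_t|\le R$ or $|\overline x_t|\le R$ for some $t\le n$. Suppose $|\underline x_t|\le R$. If $x_t<1$, then $u_{t+1}\ge-R-\bar r$, so with probability bounded below the next value is at least one. The window minimum then remains in $[-R,R]$, because $x_t$ is still in the window.

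Once the latest value is at least one and the minimum is in $[-R,R]$, Lemma 1(i) bounds the next conditional mean by $R+\bar r+\kappa$ in magnitude. The next value therefore falls in $[1,2]$ with probability bounded below, and this preserves both conditions. After $L$ such steps the window is in $\mathcal C$. The case $|\overline x_t|\le R$ is the mirror image. Hence

$$
\mathbb P(\mathcal E,\ \tau_{\mathcal C}\le T)\ge c_R\,\mathbb P(\mathcal E)\qquad\text{for some }c_R>0.
$$

*Step 2: otherwise there are three regimes.* Let $\mathcal B$ be the event that $|x_t|<R^{-1/2}$ or $|\varepsilon_t|>R^{1/2}$ for some $1\le t\le n$. Then $\mathbb P(\mathcal B)\le CnR^{-1/2}$.

Work outside $\mathcal E\cup\mathcal B$ and let $2\le t\le n$. By Lemma 1(i), $x_t$ is within $C\sqrt R$ of $\varphi\underline x_{t-1}$ if $x_{t-1}>0$, and of $\varphi\overline x_{t-1}$ if $x_{t-1}<0$. For large $R$, it has the sign of that extreme and $|x_t|\ge R/3$. So if $X_1$ has entries of one sign, that sign persists. If it has both signs, the signs alternate.

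Take $R\ge3\kappa n$, so that the gaps after date $2$ sum to at most one. Since $\varphi\le1$ only moves the conditional mean toward zero, the following comparisons apply from date $L+1$.

- In the negative regime, (4) shows that $\Phi$ falls at rate at least $\lambda^+$.
- In the positive regime, the mirror image of (4) gives the rate $-K\lambda^-$.
- In the alternating regime the selected lag is even. Then (5) and its mirror image give the rate $\tilde\lambda^--K\tilde\lambda^+$.

Precisely, $\Delta\le-\lambda_0n+Y_n$ in all three regimes. Here $Y_n/C$ is one, plus the absolute shocks at the first and last $L+2$ dates, plus a bounded number of absolute deviations of path weights from their linear growth. It depends on neither $X_0$ nor $R$, and $\mathbb EY_n=o(n)$ by Lemma 2(a).

*Step 3: combining the cases.* Let $A\ge\lambda_0n$ and $\Phi(X_0)\ge A+2(K+1)$. Then $\Delta\le Z-A$ on $\{\tau_{\mathcal C}\le T\}$. With $C_n^2=\mathbb E(\lambda_0n+Z)^2$, Cauchy–Schwarz gives

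$$
\mathbb E\max\{\Delta,-A\}\le(-\lambda_0n+\mathbb EY_n)+C_n\sqrt{\mathbb P(\mathcal B)}+\Big(C_n\sqrt{\mathbb P(\mathcal E)}-Ac_R\mathbb P(\mathcal E)\Big).
$$

Choose $n$ to make the first term at most $-3$, and $R$ to make the second at most one. The third is at most $C_n^2/(4Ac_R)$, which is at most one for large $A$. This proves (3). All bounds, including minorization on compact sets, are uniform in $\varphi\in[1/2,1]$. □

### 3.3 Necessity

**Proposition 4 (Necessity).** *If the model is stationary with $\varphi=1$, then $\beta<0$ and (2) holds.*

*Proof.* Consider the stationary process and let $g_t=\max_\ell z_{t,\ell}-u_t$, which is positive almost surely. The backward path in the proof of (5) gives

$$
x_n\le\overline x_0+2\bar r+G^+_{0,n}-\sum g_t,
$$

where the sum runs over at least $n/L$ dates in $[1,n]$. Choose $\delta>0$ with $\mathbb P(g_t<\delta)<1/(2L)$. By the ergodic theorem, the sum eventually exceeds $\delta n/(2L)$. Since $x_n/n\to0$ in probability, $\lambda^+>0$. Symmetrically, $\lambda^-<0$. Proposition 2(i) now forces $\beta<0$.

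Suppose that $\tilde\lambda^-\le0\le\tilde\lambda^+$. We show that $\mathbb E\tau_{\mathcal C}=\infty$ on an open set, contradicting (M2). Let $R$ be large.

*Case $L\ge4$.* By Lemma 2(c) and symmetry, assume $\tilde\lambda^-<0\le\tilde\lambda^+$. For suitable $N$ and $c$, consider the events

$$
\tilde G^-_{-1,t}+\frac{(t+1)\kappa}{R}\le N-c(t+1)\ \text{ for all odd }t,\qquad \tilde G^+_{0,t}\ge(t/2)^{1/4}-N\ \text{ for all even }t\le n.
$$

They involve shocks of different parities and are independent. By Lemma 2, their intersection has probability at least $c/\sqrt n$.

Start from $x_0>N'$ and $x_{-1}<-N'$ with $N'$ large. On the intersection, (4), its mirror image and induction show that up to date $n$ the odd values stay below $-R-c(t+1)$ and the even values stay above $R$. Indeed, the gaps at odd dates are at most $\kappa/R$. The gaps at even dates up to $t$ sum to at most $C\log(1+t)$, which $N'+(t/2)^{1/4}$ absorbs. Thus $\mathbb P(\tau_{\mathcal C}>n)\ge c/\sqrt n$.

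*Case $L\le3$.* Now $r_2=0$. Start from an alternating window with all magnitudes above $R+N+1$. While signs alternate and magnitudes are at least $R$, Lemma 1(iii) gives

$$
|x_t-x_{t-2}-\varepsilon_t|\le\kappa e^{-|x_{t-2}|}.
$$

Up to this error, the magnitudes of the two subsequences are independent Gaussian random walks. By Lemma 2(b), with probability at least $c/n$ both walks gain at least $k^{1/4}-N$ after $k$ steps, for all $k\le n$. By induction, the $k$th magnitude of each subsequence is then at least $R+k^{1/4}$, because the errors total at most $\kappa\sum_ke^{-R-k^{1/4}}\le1$. Thus $\mathbb P(\tau_{\mathcal C}>n)\ge c/n$. □

### 3.4 Persistence near the unit root

ADRR measure persistence by freezing the attention weights at a given date. For $0<\varphi<1$, the dominant root $\rho$ of the frozen autoregression solves $\varphi\sum_\ell\alpha_{t,\ell}\rho^{-\ell}=1$, so $\varphi\le\rho\le\varphi^{1/L}$. This measure always reports a memory of order $1/(1-\varphi)$. Proposition 3 shows that the true memory can remain bounded as $\varphi\uparrow1$. A positive kernel produces the opposite discrepancy.

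**Proposition 5 (Exponential persistence).** *Let $\beta>0$ and $\lambda^+>0$. With constants independent of $\varphi\in(0,1)$, for all $x_0>0$ and $n\geq1$,*

$$
\mathbb P\Big(\min_{1\le t\le n}x_t\le0\Big)\le Ce^{-cx_0}+Cn\,e^{-c/(1-\varphi)}.
$$

*Proof.* Let $R=4\kappa/\lambda^+$ and $H=\lambda^+/(4(1-\varphi))$. We may assume $x_0\ge R$. For every real $u$, we have $\varphi u\ge\min\{u,H\}-\lambda^+/4$. So while $x_{t-1}\ge R$,

$$
x_t\ge\min\{\max_\ell z_{t,\ell},\,H\}-\lambda^+/2+\varepsilon_t.
$$

Let $t$ be the first date with $x_t<R$, and let $s$ be the last date in $[1,t]$ with $\max_\ell z_{s,\ell}>H$. If there is no such date, (4) gives $x_0+G^+_{0,t}-\lambda^+t/2<R$. Otherwise it gives $H+\varepsilon_s+G^+_{s,t}-\lambda^+(t-s+1)/2<R$. Apply Lemma 2(a) and sum over $s\le t\le n$. □

Suppose also that $\lambda^-<0$, as is the case without intercepts. Then two economies started at large values of opposite sign keep those signs, with high probability, for a time exponential in $1/(1-\varphi)$.

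## 4 The Root at Minus One

**Proposition 6 (Positive kernel).** *If $\varphi=-1$ and $\beta>0$, the model is not stationary.*

*Proof.* Let $w_t=(-1)^t(x_t+r_1/2)$ and $\xi_t=(-1)^t\varepsilon_t$. Whenever $(-1)^{t-1}x_{t-1}\ge R$, we have $w_t\ge w_{t-1}+\xi_t-\eta_t$.

If $L\ge3$, we also have $w_t\ge w_{t-3}-2\bar r+\xi_t-\eta_t$. Over three periods, $w$ therefore gains at least $\max\{\xi_{t-2}+\xi_{t-1},-2\bar r\}+\xi_t-3\kappa/R$. These gains are i.i.d. over disjoint triples and have positive mean for large $R$. From large $x_0$, the process avoids $\mathcal C$ forever with positive probability.

If $L=2$, start from a large alternating window. Lemma 1(iii) gives $\eta_t\le\kappa e^{-|x_{t-1}|}$. The last argument in the proof of Proposition 4, with one walk in place of two, gives $\mathbb P(\tau_{\mathcal C}>n)\ge c/\sqrt n$. In both cases (M2) applies. □

With a negative kernel, a large excursion is a square wave of period $2L$. The last value of each half-wave follows a driftless random walk. The first value follows another walk, which attention keeps below the last. This one-sided reflection is enough to give excursions a finite mean duration.

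**Proposition 7 (Negative kernel).** *If $\varphi=-1$ and $\beta<0$, the model is stationary and $\mathbb E_\pi|x_t|=\infty$.*

*Proof.* We prove stationarity here and the moment statement in the Appendix. Fix a large $R\ge\kappa$. Call $t\ge1$ a *break* if $\operatorname{sgn}(-u_t)\,x_t<R$, with $\operatorname{sgn}0=1$, and let $\tau$ be the first break. Steps 1–3 show that, with $\Gamma=(1+|x_0|)(1+\|X_0\|)$,

$$
\mathbb E\tau\le C\Gamma,\qquad \mathbb E\big(\|X_{\tau-1}\|-\|X_0\|\big)^+\le C\sqrt\Gamma. \tag{7}
$$

*Step 1: the square wave.* Suppose all entries of $X_{t-1}$ have magnitude at least $R$. Then $-u_t$ has the sign of $x_{t-1}$ if the window contains both signs, and the opposite sign otherwise. So unless a break comes first, there is a first date $\nu\in[L,2L)$ at which the window has a single sign. From then until $\tau$, signs alternate in blocks of length $L$.

The window $X_\nu$ contains a value not much larger than $|x_0|$ in magnitude. To see this, let $0\le s\le\nu-L$. If $x_{t-1}>0>x_t$ for two consecutive dates in $(s,s+L]$, then $-x_t\le z_{t,t-s}+1-\varepsilon_t$. If all values in $(s,s+L]$ are positive, then $x_{s+L}\le-\min_\ell z_{s+L,\ell}+\varepsilon_{s+L}$. These cases and their mirror images give a date $t\in(s,s+L]$ with $|x_t|\le|x_s|+\bar r+1+|\varepsilon_t|$. Iterating, with $Z=C(1+\sum_{t=1}^{2L}|\varepsilon_t|)$,

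$$
\min_{\nu-L<t\le\nu}|x_t|\le|x_0|+Z,\qquad \max_{t\le2L}\|X_t\|\le\|X_0\|+Z. \tag{8}
$$

The second bound holds always, and it settles the case of a break before the square wave begins.

Block $k\ge0$ consists of the dates $t=\nu+(k-1)L+j$, $1\le j\le L$. Its sign is $s_k=(-1)^k\operatorname{sgn}x_\nu$. At these dates put $a_{k,j}=s_k(x_t+r_L/2)$ and $\xi_{k,j}=s_k\varepsilon_t$. Up to and including date $\tau$,

$$
\begin{aligned}
a_{k+1,1}&=\min_{i}\{a_{k,i}+s_k(r_{L+1-i}-r_L)\}+\eta+\xi_{k+1,1},\\
a_{k+1,j}&=\max_{i\ge j}\{a_{k,i}+s_k(r_{L+j-i}-r_L)\}-\eta+\xi_{k+1,j},\qquad j\ge2,
\end{aligned} \tag{9}
$$

where $\eta\in[0,1]$ is the gap at the date concerned. Let $J$ be the index of the block containing $\tau$.

*Step 2: duration.* For $k<J$, let $U_k$ be the conditional mean of $a_{k+1,1}$ and let $V_k=a_{k,L}+2\bar r+1$. Then $R/2\le U_k\le V_k$. Write $\mathbb E_k$ for expectation given the history through block $k$, and put

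$$
U'=U_k+\xi_{k+1,1},\qquad V'=V_k+\xi_{k+1,L},\qquad D=V_k-U_k.
$$

Consider the function

$$
f(u,v)=1+v^2-\big((v-u)^+\big)^2+\min\{u,v\}.
$$

With $\chi\sim\mathcal N(0,2\sigma^2)$, a direct calculation gives

$$
\mathbb E_kf(U',V')-f(U_k,V_k)=-\sigma^2+\mathbb E_k\big((D+\chi)^-\big)^2-\mathbb E_k(D+\chi)^-.
$$

The right side is continuous and negative for $D\ge0$, and it tends to $-\sigma^2$ as $D\to\infty$. It is thus at most $-c_0$, where $c_0>0$ depends only on $\sigma$.

On the positive quadrant, $f$ is nondecreasing in both arguments and $(2v+1)$-Lipschitz in $u$. If $k+1<J$, then (9) gives $U'\ge R/2$, $V_{k+1}\le V'$ and $U_{k+1}\le U'+\eta$, where $\eta$ is the gap at the first date of block $k+2$. Hence

$$
f(U_{k+1},V_{k+1})\le f(U',V')+(2V_{k+1}+1)\eta .
$$

By Lemma 1(ii), the last term contributes at most $3\kappa/R$ in expectation.

The event $J=k+1$ contributes a nonnegative amount to $\mathbb E_kf(U',V')$. Since $f>0$ for $u\ge0$, it suffices to check the part $\{U'<R/2\}$. Conditional on it, $R/2-U'$ is stochastically smaller than $|\varepsilon_1|$. Since $f\ge u(2v-u+1)$ everywhere, the conditional mean of $f$ is at least $R(R/2-\sigma)-R^2/4-\sigma^2>0$.

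For large $R$, we conclude that $\mathbb E_k[f(U_{k+1},V_{k+1});\,k+1<J]\le f(U_k,V_k)-c_0/2$. Summing over $k$,

$$
\mathbb E_0J\le 2f(U_0,V_0)/c_0\le CU_0V_0. \tag{10}
$$

Together with (8), this proves the first bound in (7).

*Step 3: amplitude.* Trace (9) backward, taking $i=L$ in the minimum and the maximizing $i$ otherwise. The position within the block never decreases, and the intercept term vanishes when the position is unchanged. So before $\tau$,

$$
a_{k,j}\le\max_ia_{0,i}+C+2\sum_{i=1}^L\max_{m\le J}\Big|\sum_{h=1}^m\xi_{h,i}\Big|.
$$

By Doob's inequality and Wald's identity, the last term has mean at most $C\sqrt{\mathbb EJ}$. This proves the second bound in (7).

*Step 4: successive breaks.* Let $\tau_1<\tau_2<\cdots$ be the breaks, and let $M_i=1+\|X_{\tau_i-1}\|$. Let $\mathcal G_i$ be generated by $\tau_i$ and the history through $\tau_i-1$. Given $\mathcal G_i$, the variable $\operatorname{sgn}(-u_{\tau_i})x_{\tau_i}$ is Gaussian with nonnegative mean, conditioned to lie below $R$. It is stochastically larger than the version with mean zero. Its second moment is therefore bounded, and it lies in $[1,R]$ with probability at least $c$. By (7),

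$$
\mathbb E[\tau_{i+1}-\tau_i\mid\mathcal G_i]\le CM_i,\qquad \mathbb E[(M_{i+1}-M_i)^+\mid\mathcal G_i]\le C\sqrt{M_i}.
$$

Suppose $x_s\in[1,R]$. While $x_s$ is in the window and the latest value is at least one, the conditional mean is at least $-C$. So with probability at least $c$, the next $L-1$ values are all at least one. The window minimum is then in $[1,R]$ and the conditional mean is bounded. With probability at least $c$, the following $L$ values fall in $[1,2]$. The mirror image covers $x_s\in[-R,-1]$.

Put $I_i=\mathbf 1\{\tau_{\mathcal C}\ge\tau_i\}$. Since $\tau_{i+2L}\ge\tau_i+2L$, we have shown that $\mathbb E[I_{i+2L}\mid\mathcal G_i]\le(1-c)I_i$. Consequently,

$$
\mathbb E[M_{i+2L}I_{i+2L}]\le(1-c)\mathbb E[M_iI_i]+C\,\mathbb E[\sqrt{M_i}\,I_i]\le(1-c/2)\mathbb E[M_iI_i]+C\,\mathbb EI_i.
$$

Thus $\sum_i\mathbb E[M_iI_i]$ is bounded over $X_0\in\mathcal C$. So is $\mathbb E\tau_{\mathcal C}\le\mathbb E\tau_1+C\sum_i\mathbb E[M_iI_i]$, and (M1) applies. □

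## 5 Many Factors

With several factors, the direction of the drift depends on the covariance of the shocks. Consider the two-head model of ADRR with no intercepts or positional effects. Let the first head have a zero kernel, and let the heads act on the factors $\boldsymbol x_t=\mathbf W_x\boldsymbol y_t\in\mathbb R^d$ as $(1-\omega)\mathbf I$ and $\omega\mathbf I$. Then

$$
\boldsymbol x_t=\sum_{\ell=1}^L\Big(\frac{1-\omega}L+\omega\alpha_{t,\ell}\Big)\boldsymbol x_{t-\ell}+\boldsymbol\xi_t,\qquad \alpha_{t,\ell}\propto e^{\boldsymbol x_{t-1}^\top\mathbf F\boldsymbol x_{t-\ell}}, \tag{11}
$$

with i.i.d. $\boldsymbol\xi_t\sim\mathcal N(0,\boldsymbol\Omega)$ and $\boldsymbol\Omega\succ0$. The frozen VAR has $d$ unit roots at every date. The criteria (M1)–(M3) apply as before.

**Proposition 8 (Eigenvalue criterion).** *Let $L\ge2$ and $0<\omega<1$. Model (11) is geometrically ergodic if every eigenvalue of $\boldsymbol\Omega\mathbf F$ has negative real part. It is not stationary if some eigenvalue has positive real part or equals zero.*

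*Proof.* Change basis so that the shocks have covariance $\mathbf I$, and use Euclidean norms. The scores become $(\mathbf M\boldsymbol x_{t-1})^\top\boldsymbol x_{t-\ell}$, where $\mathbf M=\boldsymbol\Omega^{1/2}\mathbf F^\top\boldsymbol\Omega^{1/2}$ has the eigenvalues of $\boldsymbol\Omega\mathbf F$.

If $\mathbf M\boldsymbol a=0$ for some $\boldsymbol a\ne0$, translation by $\boldsymbol a$ commutes with the dynamics. A stationary law, being unique, would be invariant under this translation, which is impossible. So let $\mathbf M$ be invertible.

*Step 1: the window contracts.* Let $D_t$ be its diameter, so that $D_{t+1}\le D_t+\|\boldsymbol\xi_{t+1}\|$. Each of $\boldsymbol x_{t+1},\dots,\boldsymbol x_{t+L}$ puts weight at least $(1-\omega)/L$ on $\boldsymbol x_t$. Hence

$$
D_{t+L}\le\Big(1-\frac{1-\omega}L\Big)D_t+2\sum_{j=1}^L\|\boldsymbol\xi_{t+j}\|.
$$

For large $T$, it follows that $D_T\le D_0/2+Y_T$, where $Y_T\le C\sum_{t=1}^T\|\boldsymbol\xi_t\|$ and $\sup_T\mathbb EY_T<\infty$. Also, all values up to date $T$ lie within $\varrho=D_0+\sum_{t=1}^T\|\boldsymbol\xi_t\|$ of $\boldsymbol x_0$.

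*Step 2: the factors move along the query.* For a unit vector $\boldsymbol\theta$, let $\zeta_t(\boldsymbol\theta)$ start from a zero window and solve

$$
\zeta_t=\frac{1-\omega}L\sum_\ell\zeta_{t-\ell}+\omega\max_\ell\zeta_{t-\ell}+\boldsymbol\theta^\top\boldsymbol\xi_t.
$$

This recursion is monotone and commutes with adding constants, so its window maximum is subadditive. Kingman's theorem and the argument of Step 1 give $\zeta_T/T\to\lambda$ in mean, with $\lambda$ independent of $\boldsymbol\theta$.

The increment of $\sum_{j=0}^{L-1}(1-j/L)\zeta_{t-j}$ is $\boldsymbol\theta^\top\boldsymbol\xi_t$ plus $\omega$ times the excess of the window maximum over the window average. That excess is at least $|\zeta_{t-1}-\zeta_{t-2}|/L$, whose mean is bounded away from zero for $t\ge2$. Hence $\lambda>0$. Since $\zeta_T(\cdot)$ is Lipschitz with constant $\sum_t\|\boldsymbol\xi_t\|$, a finite net gives $\mathbb E\sup_{\boldsymbol\theta}|\zeta_T(\boldsymbol\theta)-\lambda T|=o(T)$.

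By monotonicity, $\boldsymbol\theta^\top(\boldsymbol x_T-\boldsymbol x_0)\le\zeta_T(\boldsymbol\theta)+D_0$ for every $\boldsymbol\theta$. For a lower bound, let $\boldsymbol\theta_0=\mathbf M\boldsymbol x_0/\|\mathbf M\boldsymbol x_0\|$. The softmax average of the scores is within $\log L$ of their maximum. Replacing the query by $\mathbf M\boldsymbol x_0$ changes score differences by at most $C\varrho^2$. Therefore

$$
\boldsymbol\theta_0^\top(\boldsymbol x_T-\boldsymbol x_0)\ge\zeta_T(\boldsymbol\theta_0)-D_0-CT(1+\varrho^2)/\|\boldsymbol x_0\|.
$$

Let $S=\sup_{\boldsymbol\theta}|\zeta_T(\boldsymbol\theta)-\lambda T|+D_0+CT(1+\varrho^2)/\|\boldsymbol x_0\|$. The displacement has length at most $\lambda T+S$, and its component along $\boldsymbol\theta_0$ is at least $\lambda T-S$. So for every $\delta>0$,

$$
\|\boldsymbol x_T-\boldsymbol x_0-\lambda T\boldsymbol\theta_0\|\le\sqrt{4\lambda TS+S^2}\le\delta T+C_\delta S. \tag{12}
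$$

*Step 3: a test function.* We need a Lipschitz $g$ with $g(\boldsymbol x+h\mathbf M\boldsymbol x)\le g(\boldsymbol x)-ch\|\boldsymbol x\|$ for small $h>0$. In the stable case, take the norm given by the Lyapunov equation for $\mathbf M$.

In the unstable case, write $\boldsymbol x=\boldsymbol x^u+\boldsymbol x^s$, separating the eigenvalues with positive real part from the rest. For small $a>0$, there are norms on the two subspaces such that $\mathbf I+h\mathbf M$ expands the first by at least $1+2ah$ and the second by at most $1+ah$. Then $g=\|\boldsymbol x^s\|_s-\|\boldsymbol x^u\|_u$ has the required property on $\{g\le0\}$.

Let $\Phi=g(\boldsymbol x_t)+KD_t$. Taking $h=\lambda T/\|\mathbf M\boldsymbol x_0\|$ and using (12), we find, for bounded $D_0$ and sufficiently large $\|\boldsymbol x_0\|$,

$$
\mathbb E\Delta\le-cT+C\delta T+CC_\delta\big(o(T)+D_0+1\big)-KD_0/2+CK.
$$

In the unstable case this requires $g(\boldsymbol x_0)\le0$. Choose $\delta$, then $K$, then $T$ to make the right side at most $-2$.

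For large $K$, Step 1 also gives $\Delta\le Z-KD_0/4$ from every window. So (3) holds when $D_0$ exceeds some $D^*$. When $D_0\le D^*$, we have $\Delta\ge-C\varrho$, so truncation at a large $A$ raises its mean by at most one.

In the stable case, (3) thus holds outside a compact set, and (M3) applies. In the unstable case, it holds on $\{\Phi\le-N\}$ for large $N$. There $e^{\gamma\Phi(X_{kT})}$ is a supermartingale. Started from $\Phi<-N-1$, the sampled chain stays in this set forever with positive probability. By (M2) for the sampled chain, there is no stationary law. □

**Example 2 (Volatility decides stationarity).** Let $\mathbf F=\begin{pmatrix}1&2\\-2&-2\end{pmatrix}$ and $\boldsymbol\Omega=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$. Then $\boldsymbol\Omega\mathbf F$ has positive determinant and trace $\sigma_1^2-2\sigma_2^2$. With the conditional mean function held fixed, the system is geometrically ergodic if $\sigma_1^2<2\sigma_2^2$ and nonstationary if $\sigma_1^2>2\sigma_2^2$.

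## 6 Conclusion

At or near a unit root, the coefficient sum of an attention-based VAR does not determine its long-run behavior. In the single-factor model, that behavior depends on the sign of the score kernel and on four speeds. The speeds can be simulated from any posterior draw with a scalar recursion. A prior centered at a unit root and symmetric in the kernel can therefore mix trending, oscillating and mean-reverting processes, which frozen-coefficient impulse responses do not distinguish.

Some cases remain open. Proposition 8 does not settle the boundary of nonzero imaginary eigenvalues. It also excludes a single head with several factors, where the window need not contract and cycles longer than two can form. Finally, the proofs use Gaussian errors, and heavy tails may change the behavior at minus one.

## Appendix: The infinite first moment

We complete the proof of Proposition 7, keeping its notation. Start with all entries of $X_0$ in $(N,N+1)$ and take $\nu=0$. Constants do not depend on $N$. By (10), $\mathbb EJ\le CN^2$. Define

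$$
h(u,v)=3uv^2-u^3=2v^3-(v-u)^2(2v+u),\qquad \psi(w)=w^++e^{-w^+},
$$

and let $Q(u,v)=h(u,v)+Av\,\psi(v-u)$. For $k<J$, write $Q_k=Q(U_k,V_k)$, which is nonnegative. We claim that, for a large constant $A$,

$$
\mathbb E_k[Q_{k+1};\,k+1<J]\ge Q_k-C-CV_k^2\,\mathbb P_k(J=k+1). \tag{A.1}
$$

Write $V=V_k$. The polynomial $h$ is harmonic, so $\mathbb E_kh(U',V')=h(U_k,V_k)$. The function $\psi$ is convex, nondecreasing and 1-Lipschitz, with $\psi''(w)=e^{-w}$ for $w>0$. Hence

$$
\mathbb E_kQ(U',V')\ge Q_k+c_1AVe^{-D}-C, \tag{A.2}
$$

with $c_1>0$ independent of $A$.

It remains to compare $Q(U',V')$ with $Q_{k+1}$. Let $\Xi=C_0+\max_j|\xi_{k+1,j}|$, with $C_0=R+6\bar r+2$. On $\{\Xi>V/10\}$ we have $|Q(U',V')|\le C\Xi^3$, which contributes a constant.

Outside that event, the second line of (9) gives values of at least $V-\Xi+2\bar r$. So the first break in block $k+1$ can occur only at its first date. If it does, then $U'\le R+\bar r$ and $Q(U',V')\le CV^2+C\Xi^3$. This accounts for the last term of (A.1).

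If there is no break, (9) and Lemma 1(i) and (iii) give

$$
0\le V'-V_{k+1}\le Ce^{-V},\qquad \min\{U',V-\Xi\}\le U_{k+1}\le\min\{U'+C/V,\ V_{k+1}\}.
$$

It follows that

$$
V_{k+1}\psi(V_{k+1}-U_{k+1})\ge V'\psi(V'-U')-C,\qquad h(U_{k+1},V_{k+1})\ge h(U_{k+1},V')-C.
$$

If $U_{k+1}\ge U'$, then $h(U_{k+1},V')\ge h(U',V')$, since $h(\cdot,V')$ increases on $[0,V']$. Otherwise $U'>U_{k+1}\ge V-\Xi$, so $D\le2\Xi$ and $0\le V'-U_{k+1}\le2\Xi$. The second formula for $h$ then gives $h(U',V')-h(U_{k+1},V')\le CV\Xi^2$. The expected loss is at most

$$
CV\,\mathbb E_k[\Xi^2;\ 2\Xi\ge D]\le C_1Ve^{-D},
$$

with $C_1$ independent of $A$. Taking $A\ge C_1/c_1$ in (A.2) proves (A.1).

For $k<J$ we have $0\le V_k\le V_0+\sum_{i=1}^k\xi_{i,L}$. Doob's inequality and Wald's identity give $\mathbb EV_{J-1}^2\le CN^2$. Summing (A.1), for large $N$ and every $n$,

$$
C\,\mathbb E[V_n^3;\,J>n]\ge\mathbb E[Q_n;\,J>n]\ge2N^3-CN^2\ge N^3.
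$$

By the Gaussian bound on $V_n$, the event $V_n>C\sqrt{n\log n}$ contributes $o(1)$ to the left side when $C$ is large. Hence $\mathbb E[V_n;\,J>n]\ge c/(n\log n)$ for large $n$, and the sum over $n$ diverges.

The chain does not visit $\mathcal C$ before the first break. Therefore $\mathbb E\sum_{t<\tau_{\mathcal C}}|x_t|=\infty$ on an open set of initial windows, and (M2) gives $\mathbb E_\pi|x_t|=\infty$. □
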